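\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}^*}

\begin{document}
\title{Queries on Random Subsets: The Berger--Tung Bound Is Tight in the Limit of Many Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collector wants to estimate the labels of $k$ independent items. Each item is shown, possibly through noise, to a few randomly chosen workers, and each worker answers yes/no questions about the items it has seen. Assume that the questions put to a worker are chosen without knowledge of the other workers' subsets or answers. For arbitrary finite-alphabet labels, observations and losses, we determine the optimal trade-off between the number of answers and the expected loss, in the limit of many workers and many items per worker. It is given by the Berger--Tung bound. In particular, the Berger--Tung region, which is not tight for classical multiterminal source coding, becomes exact when each source is split at random among $m\to\infty$ encoders. For this split problem the converse holds within $O(m^{-1/4}\log^{3/2}m)$ at every blocklength. Its limiting form also holds when the questions are tailored to all the subsets jointly, provided the average subset size stays bounded. For independent random subsets the limit is a rate--distortion function over compound Poisson test channels. For fair bits seen without noise and error rate $\delta$, its infimum over the mean number of views per item lies strictly between Shannon's $1-h(\delta)$ and the $1-2\delta$ that parity queries need.
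\end{abstract}

\section{Introduction}

We study the task of estimating the labels of $k$ items from the answers of many workers, each of whom sees only a random subset of the items. Random assignment is standard in crowdsourcing~\cite{kos}. It is also what makes a querying scheme insensitive to which workers respond. Chung, Lee, Kim and Hero~\cite{clkh} analyzed this setting for parity queries on binary labels. They found, up to constant factors, the number of answers needed to recover all or almost all labels, as a function of the average subset size, which they call the query difficulty. They left two directions open: recovery of only a constant fraction of the labels, and workers who make mistakes.

When a constant fraction of errors is allowed, the number of answers is linear in $k$, so the problem is to find the constant. Parity queries are then no longer the best choice~\cite{mp}, and a fundamental limit has to cover arbitrary questions. If, in addition, the workers perceive the items imperfectly, we face a distributed lossy compression problem with separate encoders and correlated observations. In its classical form, where every encoder sees every item, this problem has been open since the 1970s. Its standard inner bound, due to Berger and Tung~\cite{berger,tung}, is known not to be tight~\cite{km,wka}.

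This paper asks two questions. (1) When subsets are assigned at random, exactly how many answers per item are needed for a given accuracy? (2) Can that number be approached with a query difficulty that does not grow with $k$? We answer both for all finite-alphabet sources and losses. Our model differs from that of~\cite{clkh} in two respects: a worker may answer several arbitrary questions about its subset, and mistakes enter through what the worker perceives, while the answers are transmitted without error.

\subsection{Main Contributions}

The workers form $\ell$ groups of $m$ workers each. An item has a label $X$ and a collection $V$ of views, and each view goes to a random worker of a specified group. The numbers of views in the groups form a possibly random vector $M$. Let $R_j$ be the number of answers per item given by group $j$.

First, suppose that the questions for a worker depend on its own subset but not on those of others. We show that, as $m\to\infty$ and $k/m\to\infty$, the conditions
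\begin{equation}\label{eq:bt}
\sum_{j\in J}R_j\ \ge\ I(V;U_J\mid U_{J^c},M,Q)\qquad\text{for all }J\subseteq\{1,\dots,\ell\}
\end{equation}
are necessary (Theorem~\ref{thm:nec}) and sufficient (Theorem~\ref{thm:suf}). Here $Q$ is a time-sharing variable, $U$ is obtained by passing the views through independent test channels, and the label must be estimable from $(M,U,Q)$ with the required accuracy. The converse is uniform in $k$. It therefore covers bounded query difficulty as well as the regime in which $m$ is a large constant and $k\to\infty$. For any fixed gap to~\eqref{eq:bt}, bounded query difficulty suffices.

With one view per group, \eqref{eq:bt} is precisely the Berger--Tung region. This gives the region an operational meaning for every source and every loss: it is what remains achievable when each source is split at random among many encoders.

Second, with one view per group and bounded query difficulty, we show that the converse holds even if all questions are designed jointly after the whole assignment is known (Theorem~\ref{thm:coord}).

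Third, we draw two consequences for binary labels. On independent random subsets, general questions beat parity queries at every error rate in $(0,1/2)$ but cannot reach the rate--distortion function (Proposition~\ref{prop:binary}). Also, the gain that K\"orner and Marton obtained from parity queries disappears completely under random splitting (Proposition~\ref{prop:km}).

\subsection{Related Works}

\subsubsection{Queries of Limited Size}
The bounds of~\cite{clkh} concern vanishing error fractions. Mazumdar and Pal~\cite{mp} treat approximate recovery as locally encodable source coding. They give lower bounds for general queries and show that AND queries can beat parity queries. Karger, Oh and Shah~\cite{kos} obtain order-optimal results for noisy workers who report labels one at a time under a random assignment.

\subsubsection{Multiterminal Source Coding}
The Berger--Tung bound is tight in several special cases. These include lossless coding~\cite{sw}, the quadratic Gaussian CEO and two-encoder problems~\cite{oohama,ptr,wtv}, the sum rate of the binary erasure CEO problem~\cite{wa}, and the CEO and two-encoder problems under logarithmic loss~\cite{cw}. Each of these converses uses a special property of the source or of the loss. Berger, Zhang and Viswanathan~\cite{bzv} let the number of agents grow, with every agent seeing every item, and determine the error exponent at large sum rate. The bound is beaten by a common linear code~\cite{km} and by a common quantizer~\cite{wka}. Both constructions need different encoders to operate on the same block of items. Our results show that, asymptotically, no construction beats the bound once the blocks are scattered at random. They do not determine the classical region, which is the case $m=1$.

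\subsubsection{Methods}
Revealing a few random variables decorrelates the others. This is the pinning lemma of Montanari~\cite{montanari}; see also~\cite{rt,ckpz}. The closest precursor of our converse is~\cite{montanari}, which relates posterior marginals to density evolution for random observations of bounded average degree. Our workers may instead hold arbitrarily many items and give arbitrarily long answers. Theorem~\ref{thm:coord} compares the entropy of a design with that of a random graph, in the spirit of the counting arguments of Backhausz and Szegedy~\cite{bs}. The achievability proof combines successive Wyner--Ziv coding~\cite{wz,cb} with the Poisson matching lemma of Li and Anantharam~\cite{la}. The main novelty is in the two converses.

\subsection{Paper Organization}
Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} contains the proofs, with two lemmas deferred to the Appendices. Section~\ref{sec:con} lists open questions.

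\subsection{Notations}
We write $[n]=\{1,\dots,n\}$. Logarithms and entropies are in base 2, $\ln$ is the natural logarithm, and $h$ is the binary entropy function. Distance between distributions means total variation distance. The \emph{total correlation} of $Z_1,\dots,Z_n$ is the divergence of their joint law from the product of its marginals. By the chain rule it is at most $\sum_a I(Z_a;(Z_b)_{b\ne a})$. For a vector $R$, we write $R+\epsilon$ for the vector with $\epsilon$ added to each entry.

\section{Model: Queries on Random Subsets}\label{sec:model}

An \emph{item} is a random triple $(X,M,V)$. The label $X$ lies in a finite set. The \emph{pattern} $M=(M_1,\dots,M_\ell)$ is a vector of nonnegative integers, and $|M|=\sum_jM_j$ has finite mean. For each \emph{slot} $\sigma=(j,s)$ with $s\le M_j$ there is a \emph{view} $V_\sigma$ in a finite set $\cV$. The joint law is arbitrary and known, and the $k$ items are i.i.d.

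There are $\ell$ groups of $m$ workers. Each view in a slot $(j,s)$ is handed to an independent, uniformly random worker of group $j$. The worker receives the index of the item and the value of the view, but not the pattern or the slot. The \emph{assignment} $G$ records all patterns and all recipients. The query difficulty is the average number of views per worker,
\[
\bar d=\frac{k\,\E|M|}{\ell m}.
\]

Each worker answers a finite sequence of yes/no questions. A question is an arbitrary Boolean function of the views that the worker holds. The choice of the next question, and the decision to stop, may depend on that worker's earlier answers. All parties share a random seed, independent of the items and of $G$. We consider two kinds of scheme.
\begin{itemize}
\item In a \emph{local} scheme, the questions for a worker may also depend on the seed, the worker's name and the indices of its items.
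\item In a \emph{coordinated} scheme, they may depend on all of $G$ as well.
\end{itemize}
The collector sees the seed, $G$ and all answers, and outputs estimates $\hat X_i$ in a finite set. The rate $R_j$ is the expected number of answers from group $j$, divided by $k$. For a loss function $\rho$ with values in $[0,1]$, the loss of the scheme is $\delta=\frac1k\sum_i\E\rho(X_i,\hat X_i)$.

Two cases are of particular interest.
\begin{itemize}
\item \emph{Split model:} $M=(1,\dots,1)$. For $m=1$ this is classical multiterminal source coding with $\ell$ encoders, which includes the CEO problem. For larger $m$, each source is split at random among $m$ encoders.
\item \emph{Independent subsets:} $\ell=1$, the number $M$ is Poisson$(\lambda)$ and independent of $X$, and the views are i.i.d.\ given $X$. By Poisson splitting, the workers' subsets are independent, and each is uniform given its size. This is the sampling rule of~\cite{clkh}, with $\bar d=\lambda k/m$. As there, the $m$ workers may be the ones who happen to respond out of a larger population.
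\end{itemize}

A \emph{test law} consists of a finite-valued variable $Q$, independent of the item, and channels $T_j(u|v,q)$, $j\in[\ell]$, into a finite set $\cU$. Given the item and $Q$, variables $U_\sigma\sim T_j(\cdot|V_\sigma,Q)$ are drawn independently for all slots $\sigma=(j,s)$. For $J\subseteq[\ell]$, let $U_J$ collect those with $j\in J$.

The \emph{Berger--Tung region} $\cR$ is the closure of the set of pairs $(R,\delta)$ for which some test law satisfies~\eqref{eq:bt} and some estimator, a possibly randomized function of $(M,U,Q)$, has expected loss at most $\delta$. The region is convex because of $Q$. Allowing a countable $Q$ does not enlarge it, since the values outside a finite set of probability close to one can be merged.

\section{Main Results}\label{sec:main}

\subsection{Local Schemes}
We begin with the necessary condition.

\begin{theorem}\label{thm:nec}
{\it For every $\epsilon>0$ there is $m_0$, depending only on $\epsilon$ and the law of an item, with the following property. For all $m\ge m_0$ and all $k$, the rates and the loss of every local scheme satisfy
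\[
(R+\epsilon,\ \delta+\epsilon)\in\cR .
\]
If $|M|$ is bounded, one may take $\epsilon=O(m^{-1/4}\log^{3/2}m)$, uniformly in $k$.}
\end{theorem}
The proof is in Section~\ref{sec:pnec}.

The difficulty is that a worker can use its other items as noise when it describes a given item. If the noise used by two workers is correlated, conditionally on what the collector knows, then their descriptions do not behave like outputs of independent test channels. We cannot hope to make the workers' data independent, since two workers may share many items. We show instead that a worker's answers can be replaced by a short summary, with almost no loss of information about the given item. Revealing the data of a few other workers then makes the noise in these summaries nearly independent.

The matching sufficient condition needs only bounded query difficulty.

\begin{theorem}\label{thm:suf}
{\it For every $(R,\delta)\in\cR$ and $\epsilon>0$ there are $m_0$ and $d_0$ such that, whenever $m\ge m_0$ and $k/m\ge d_0$, some local scheme has rates at most $R+\epsilon$ and loss at most $\delta+\epsilon$.}
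\end{theorem}
The proof is in Section~\ref{sec:psuf}. In this scheme all workers of a group follow the same rule, and the work per view is bounded independently of $k$ and $m$.

Together, the two theorems show that $\cR$ is the exact limiting region of local schemes as $m\to\infty$ and $k/m\to\infty$, at any relative speed.

\subsection{Coordinated Schemes}
A designer who knows the assignment could try to align the questions of workers who share an item. At bounded query difficulty this does not lead outside $\cR$.

\begin{theorem}\label{thm:coord}
{\it Consider the split model. For all $d\ge1$ and $\epsilon>0$ there is $m_0$ such that, whenever $m\ge m_0$ and $1\le k/m\le d$, every coordinated scheme satisfies $(R+\epsilon,\delta+\epsilon)\in\cR$.}
\end{theorem}
The proof is in Section~\ref{sec:pcoord}.

\begin{remark}
Some restriction on $k/m$ is needed here. For fixed $m$ and $k\to\infty$, a coordinated scheme can run a classical code on each of the $m^\ell$ sets of items that have the same workers. It then attains the classical region, which can be larger than $\cR$.
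\end{remark}

\subsection{Consequences for Classification}
For independent subsets, the chain rule turns~\eqref{eq:bt} into
\begin{equation}\label{eq:poisson}
R\ \ge\ I(X;U_1,\dots,U_M\mid M,Q)+\lambda\, I(V';U'\mid X,Q),\qquad M\sim\text{Poisson}(\lambda),
\end{equation}
where $V'$ is a single view and $U'$ is its test channel output. The first term is the information gained about the label. The second is the cost of describing the workers' perception errors. Let $R_\lambda(\delta)$ be the least $R$ with $(R,\delta)\in\cR$, or $\infty$ if there is none.

When every view equals $X$, the second term vanishes. What remains is Shannon's rate--distortion problem restricted to compound Poisson channels. The next proposition shows that this restriction has a cost, however large $\lambda$ is.

\begin{proposition}\label{prop:binary}
{\it Let $X$ be a fair bit, let every view equal $X$, and let $\rho$ be the Hamming loss. For $0<\delta<1/2$,
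\[
1-h(\delta)\ <\ \inf_\lambda R_\lambda(\delta)\ \le\ h(\tfrac12-\delta)-\tfrac12h(2\delta)\ <\ 1-2\delta .
\]}
\end{proposition}

Parity queries need at least $1-2\delta$ answers per item, because $n$ parities determine at most $n$ labels and leave every other label uniform. At $\delta=0.1$ the optimal rate is thus between $0.53$ and $0.611$, against at least $0.8$ for parity queries.

Parity queries are also the tool with which K\"orner and Marton~\cite{km} beat the Berger--Tung bound. In the following example they achieve vanishing loss at sum rate $2h(p)$ when $m=1$.

\begin{proposition}\label{prop:km}
{\it In the split model with $\ell=2$, let $V_1$ be a fair bit and let $V_2=V_1\oplus X$, where $X\sim\mathrm{Bernoulli}(p)$ is independent of $V_1$ and $0<p<1/2$. Under Hamming loss, $(R,0)\in\cR$ implies $R_1+R_2\ge1+h(p)$.}
\end{proposition}

This value of the Berger--Tung sum rate is well known. Theorems~\ref{thm:nec} and~\ref{thm:coord} turn it into a converse: in their limits, computing the parities is as costly as recovering both sources. Both propositions are proved in Section~\ref{sec:pprop}.

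\section{Proof of Main Results}\label{sec:proof}

\subsection{Reduction to a Single Item}\label{sec:reduce}
Since $\cR$ is closed and convex, it suffices to prove the two converses for each value of the seed. We therefore take the scheme to be deterministic.

Write $\Xi_i=(X_i,V_i)$. Let $\zeta$ be auxiliary randomness, independent of the items and of $G$, that determines a set $\cD$ of workers. Let the index $i$ be uniform on $[k]$ and independent of everything else, and put $\Xi=\Xi_i$. For $K\subseteq[\ell]$ define
\begin{align*}
\cF&=(i,\zeta,G,\Xi_{<i},\ \text{all answers},\ \text{all views held by workers in }\cD),\\
\cF_K&=(i,\zeta,G,\Xi_{<i},\ \text{the answers of the workers outside }\cD\text{ in the groups }K).
\end{align*}
Fix an integer $L$, and call a pattern $\mu$ of positive probability \emph{small} if $|\mu|\le L$. Constants $C$ depend only on $L$ and the law of an item. Given an event $\cG$, a subscript $\mu$ denotes conditioning on $\cG\cap\{M_i=\mu\}$, where $M_i$ is now the pattern of item $i$.

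\begin{lemma}\label{lem:reduce}
{\it Let $0<\gamma\le1/4$, and suppose that each worker lies in $\cD$ with probability at most $\gamma$. Let $\cG$ be an event determined by $(i,\zeta,G)$ with $\Pr(\cG\mid M_i=\mu)\ge1-\gamma$ for all small $\mu$. Suppose that there are a function $(Q,U)$ of $\cF$ and a test law $P^*$ such that, for all small $\mu$,
\begin{enumerate}
\item[(a)] $H_\mu(\Xi\mid U_K,Q)\le H_\mu(\Xi\mid\cF_K)+\gamma$ for all $K\subseteq[\ell]$;
\item[(b)] the law of $(\Xi,U,Q)$ under $\Pr_\mu$ is within distance $\sqrt\gamma$ of its law under $P^*(\cdot\mid M=\mu)$.
\end{enumerate}
Then $(R+\epsilon,\delta+\epsilon)\in\cR$ for
\[
\epsilon=C\sqrt\gamma\,\log(1/\gamma)+\E\big[(1+|M|\log|\cV|)\,\mathbf 1\{|M|>L\}\big].
\]}
\end{lemma}
\begin{IEEEproof}
Appendix~\ref{app:reduce}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:nec}: Necessary Conditions for Local Schemes}\label{sec:pnec}
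Let $m$ be large and $N=\lfloor\sqrt m\rfloor$. We verify the hypotheses of Lemma~\ref{lem:reduce} with $\gamma=C(\log m)/\sqrt m$.

\emph{Step 1: A reserve of exchangeable workers.}
A \emph{position} is a triple $(a,j,s)$ with layer $a\in\{0,\dots,2N\}$, group $j\in[\ell]$ and $s\in[L]$. Fill the positions with distinct, uniformly random workers of the corresponding groups, and let $\cD$ be the set of these workers. Let $t,t'$ be independent and uniform on $\{0,\dots,N-1\}$. The variable $\zeta$ consists of the filling, $t$ and $t'$.

Let $\cG$ be the event that the recipients of the views of item $i$ are distinct and lie outside $\cD$. Each worker is in $\cD$ with probability at most $CN/m$, and $\Pr(\cG\mid M_i=\mu)\ge1-CN/m$ for small $\mu$.

From now on we work under $\Pr_\mu$. Move the recipient of view $(j,s)$ into position $(0,j,s)$, displacing its occupant, and identify this slot with this position. The workers who now occupy the positions form the \emph{reserve}. The new filling is again uniform. It is independent of $i$, of $\Xi$, and of the other items and their assignment. Since the scheme is local, the answers of workers outside the reserve depend neither on item $i$ nor on its assignment.

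For a position $\alpha$, let $W_\alpha$ consist of the name of its occupant and the occupant's list of indices and views, with item $i$ omitted. Let $\mathbf W_a$ collect the $W_\alpha$ in layer $a$. For $v\in\cV$, let $O_\alpha(v)$ consist of the occupant's name and the answers it would give if one view of item $i$, with value $v$, were added to that list. By locality, $O_\alpha(v)$ is a function of $(i,W_\alpha,v)$. Put
\begin{align*}
E_0&=(i,\ \text{the assignment of the other items},\ \Xi_{<i},\\
&\qquad\text{the reserve as an unordered set},\ \text{the answers outside the reserve}),\\
E&=(t,E_0,\mathbf W_1,\dots,\mathbf W_t).
\end{align*}
The family $(E_0,(W_\alpha)_\alpha)$ is independent of $\Xi$, and its law does not depend on $\mu$. Given $E_0$, the $W_\alpha$ are exchangeable within each group.

\emph{Step 2: Other workers do not help to interpret an answer.}
Let $\tilde V$ be uniform on $\cV$ and independent of everything else. Fix a position $\sigma$ in layer 0, and let $\mathbf W_0^{-\sigma}$ be the rest of that layer. By exchangeability, $\mathbf W_0^{-\sigma}$ can be swapped with part of layer $t+1$. Hence
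\begin{equation}\label{eq:pin1}
I\big(\tilde V;\mathbf W_0^{-\sigma}\mid O_\sigma(\tilde V),E\big)
\le I\big(\tilde V;\mathbf W_{t+1}\mid O_\sigma(\tilde V),E\big)
\le\frac{\log|\cV|}{N}.
\end{equation}
For the last step, the middle term is an average over $N$ values of $t$, and by the chain rule the $N$ terms add up to at most $H(\tilde V)$. This bound does not involve the size of the workers' lists.

\emph{Step 3: Short summaries.}
For a position $\alpha$ of group $j$ outside layers $1,\dots,t$, let
\[
\pi_j(v\mid o,e)=\Pr\big(\tilde V=v\mid O_\alpha(\tilde V)=o,\ E=e\big).
\]
By exchangeability, this does not depend on the choice of $\alpha$. Let $\cU=\{0,\dots,N\}^{\cV}$, and define a random map $\Phi_\alpha:\cV\to\cU$ by rounding each entry of this posterior:
\[
\Phi_\alpha(v)=\big\lfloor N\pi_j(\,\cdot\mid O_\alpha(v),E)\big\rfloor .
\]
For any distribution $\pi$ on $\cV$, the distribution $\hat\pi$ proportional to $\lfloor N\pi\rfloor+1$ satisfies $\pi\le(1+|\cV|/N)\hat\pi$. Predicting $\tilde V$ by $\hat\pi$ therefore gives
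\begin{equation}\label{eq:round}
H\big(\tilde V\mid\Phi_\alpha(\tilde V),E\big)\le H\big(\tilde V\mid O_\alpha(\tilde V),E\big)+\log(1+|\cV|/N).
\end{equation}
Let $\boldsymbol\Phi_a$ collect the maps in layer $a$, and set
\[
Q=(t',E,\boldsymbol\Phi_{t+1},\dots,\boldsymbol\Phi_{t+t'}),\qquad U_\sigma=\Phi_\sigma(V_\sigma).
\]
The workers in layers $1,\dots,2N$ belong to $\cD$, so $Q$ is a function of $\cF$. The variable $U_\sigma$ is computed from $E$ and from $O_\sigma:=O_\sigma(V_\sigma)$, the name and actual answers of a worker. So $U$ is a function of $\cF$ too.

\emph{Step 4: Condition (b).}
Given $E$, the maps $\Phi_\alpha$ are exchangeable within each group. We repeat the argument for~\eqref{eq:pin1}, now averaging over $t'$. For $\sigma$ in layer 0 this yields
\[
I\big(\Phi_\sigma;\boldsymbol\Phi_0^{-\sigma}\mid Q\big)
\le I\big(\Phi_\sigma;\boldsymbol\Phi_{t+t'+1}\mid Q\big)
\le\frac{H(\Phi_\sigma)}N\le\frac{|\cV|^2\log(N+1)}N .
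\]
So the maps in layer 0 have total correlation at most $C(\log N)/N$ given $Q$. By Pinsker's inequality, making them conditionally independent given $Q$ changes the law of $(Q,\boldsymbol\Phi_0)$ by a distance at most $\sqrt{C(\log N)/N}$. Since $(Q,\boldsymbol\Phi_0)$ is independent of $\Xi$, condition (b) holds with
\[
T_j(u\mid v,Q)=\Pr\big(\Phi_{(0,j,s)}(v)=u\mid Q\big).
\]
These channels do not depend on $s$, by exchangeability. Neither they nor the law of $Q$ depend on $\mu$, so they define a single test law.

\emph{Step 5: Condition (a).}
Fix $K$, and let $S$ be the set of slots of $\mu$ in the groups $K$. First suppose that the views $V_\sigma$, $\sigma\in S$, are independent and uniform, and mark quantities in this experiment with a prime. By~\eqref{eq:round},
\[
H'(V_S\mid U_S,E)\le\sum_{\sigma\in S}H'(V_\sigma\mid O_\sigma,E)+C/N .
\]
In the other direction,
\begin{align*}
H'(V_S\mid O_S,E)&\ge\sum_{\sigma\in S}H'\big(V_\sigma\mid O_S,V_{S\setminus\sigma},\mathbf W_0^{-\sigma},E\big)\\
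&=\sum_{\sigma\in S}H'\big(V_\sigma\mid O_\sigma,\mathbf W_0^{-\sigma},E\big)
\ \ge\ \sum_{\sigma\in S}H'(V_\sigma\mid O_\sigma,E)-C/N .
\end{align*}
The equality holds because $O_{S\setminus\sigma}$ is a function of $(i,V_{S\setminus\sigma},\mathbf W_0^{-\sigma})$, and $V_{S\setminus\sigma}$ is independent of the remaining variables. The last step is~\eqref{eq:pin1}. Subtracting, we obtain $I'(V_S;O_S\mid U_S,E)\le C/N$.

We now return to the true law of the views. The law of $(O_S,U_S,E)$ given $V_S$ is the same in both experiments. For any law $P$ of $V_S$,
\[
I(V_S;O_S\mid U_S,E)=\min_{q}\sum_vP(v)\,\E\Big[D\big(P_{O_S\mid v,U_S,E}\,\big\|\,q_{O_S\mid U_S,E}\big)\ \Big|\ V_S=v\Big].
\]
Every expectation is nonnegative, and $P(v)$ is at most $|\cV|^L$ times the uniform probability. Using the minimizer $q$ of the primed experiment, we get $I_\mu(V_S;O_S\mid U_S,E)\le C/N$. Given $V_S$, the triple $(O_S,U_S,E)$ is independent of $\Xi$. Therefore
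\[
H_\mu(\Xi\mid U_K,Q)\le H_\mu(\Xi\mid U_S,E)\le H_\mu(\Xi\mid O_S,E)+C/N .
\]
Finally, $\cF_K$ is determined by $(O_S,E)$ together with $t'$, the positions of the remaining reserve workers, and the names of the displaced workers. Given $(O_S,E)$, these additional data are independent of $\Xi$. Hence $H_\mu(\Xi\mid O_S,E)\le H_\mu(\Xi\mid\cF_K)$, which proves (a).

Lemma~\ref{lem:reduce} now applies. Taking $L$ large and then $m$ large proves the first claim. If $|M|\le L$ always, the second term in the lemma vanishes and $\epsilon=O(m^{-1/4}\log^{3/2}m)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:suf}: Sufficient Conditions}\label{sec:psuf}
We may assume that $(R,\delta)$ is attained by a test law with finite $Q$. The function
\[
K\mapsto I(V;U_K\mid M,Q)=H(U_K\mid M,Q)-\sum_{j\in K}H(U_{\{j\}}\mid V,M,Q)
\]
is submodular, so the right side of~\eqref{eq:bt} is supermodular in $J$. By Edmonds' theorem~\cite{edmonds}, $R$ then dominates a convex combination of corner points. There is one corner point for each order of the groups, and its $j$-th entry is $I(V;U_{\{j\}}\mid U_{K_j},M,Q)$, where $K_j$ is the set of groups before $j$. We include a random order, with the corresponding weights, in $Q$.

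\emph{Step 1: Classes of views.}
Fix large integers $L$ and $g$. The seed assigns an independent copy $Q_i$ to each item. It also assigns an independent uniform \emph{stage} in $[g]$ to each entry of each worker's list. The views of an item are partially ordered, first by the order of the groups and then by stage. The \emph{class} $\kappa$ of a view is the triple (group, value of $Q$, stage). It is known to both the worker and the collector.

If $|M|\le L$, the \emph{side information} $S_\sigma$ of a view consists of the pattern, the slot $\sigma$, the stages of the item's views, and the variables $U$ of all strictly earlier views. Otherwise it is a fixed null symbol. Let $n_\kappa$ be the expected number of views of class $\kappa$ in an item. Define the law $P_\kappa$ of a typical such view by
\[
n_\kappa P_\kappa(v,u,s)=\E\,\#\{\sigma\text{ of class }\kappa:(V_\sigma,U_\sigma,S_\sigma)=(v,u,s)\},
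\]
and let $I_\kappa=I(V;U\mid S)$ under $P_\kappa$. Under this law, $U$ is independent of $S$ given $V$.

For items with $|M|\le L$ and distinct stages, the views are totally ordered. By the chain rule, the contributions of their views in group $j$ add up to $I(V;U_{\{j\}}\mid U_{K_j})$, computed given $M$ and $Q$. Every view of any other item contributes at most $\log|\cV|$. So, for large $L$ and then large $g$,
\begin{equation}\label{eq:rates}
\sum_{\kappa\text{ in group }j}n_\kappa I_\kappa\le R_j+\epsilon/3\qquad\text{for all }j.
\end{equation}

\emph{Step 2: Encoding.}
We use the following finite form of the Poisson matching lemma~\cite{la}.

\begin{lemma}\label{lem:race}
{\it Let $p$ and $q$ be distributions on a finite set. Let $Z_{u,w}$, for $u$ in this set and $w\in\{0,1\}^n$, be i.i.d.\ exponential variables of mean one. Let $(U,w)$ minimize $Z_{u,w}/p(u)$, and let $\hat U$ minimize $Z_{u,w}/q(u)$ for this $w$. Then $U\sim p$, and $\Pr(\hat U\ne U\mid U)\le2^{-n}p(U)/q(U)$.}
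\end{lemma}
\begin{IEEEproof}
Appendix~\ref{app:race}.
\end{IEEEproof}

Fix a small $\eta>0$ and a large integer $b$. A worker lists its views of each class by item index and cuts the list into chunks of length $b$. For a chunk $v_1,\dots,v_b$ of class $\kappa$, with group $j$ and time-sharing value $Q$, it applies Lemma~\ref{lem:race} with fresh variables from the seed and
\[
p(u)=\prod_{r\le b}T_j(u_r\mid v_r,Q),\qquad n=\lceil b(I_\kappa+\eta)\rceil .
\]
Its answers are the bits of $w$. For the fewer than $b$ views left over in each class, it draws the variables $U$ using the seed and reports them in full.

By the first part of the lemma, the items together with their variables $U$ are i.i.d.\ and follow the test law exactly. By~\eqref{eq:rates}, the rate of group $j$ is at most
\begin{equation}\label{eq:total}
R_j+\epsilon/3+(\eta+1/b)\,\E|M|+O(bm/k).
\end{equation}

\emph{Step 3: Decoding.}
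For each value of $Q$, the collector decodes the classes in their order. For a chunk it computes $\hat U$ with $q(u)=\prod_rP_\kappa(u_r\mid s_r)$, using the side information decoded so far. At the end it applies the estimator of the test law to each item.

Call a chunk \emph{bad} if it would be decoded wrongly with the true side information. That side information does not depend on the chunk's own exponential variables. So Lemma~\ref{lem:race} bounds the probability of being bad by $\E\min\{1,2^{-n}p(U)/q(U)\}$. If the $b$ triples $(V,U,S)$ are i.i.d.\ with law $P_\kappa$, then $\log(p(U)/q(U))$ is a sum of $b$ bounded i.i.d.\ terms of mean $I_\kappa$. By Hoeffding's inequality, the bound is then at most $2e^{-cb}$, where $c>0$ does not depend on $b$.

To compare with the actual law, fix a worker and a class, and condition on how many views of that class each item gives to that worker. The items remain independent. For an item that gives exactly one, the triple has the law $P_\kappa$ reweighted by $(1-1/m)^{r-1}$, where $r$ is the item's total number of views of class $\kappa$. This law tends to $P_\kappa$ as $m\to\infty$. Also, the expected number of views that share a worker with another view of the same item is at most $k\,\E[|M|\min\{1,|M|/m\}]$. Hence the expected number of bad chunks is at most $k(2e^{-cb}\,\E|M|+o(1))$, where $o(1)\to0$ as $m\to\infty$ for fixed $b$.

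A wrongly decoded chunk is either bad or uses side information from an earlier wrongly decoded chunk. A chunk supplies side information to at most $bL$ others, and such chains have length at most $\ell g$. The expected fraction of items with a wrongly decoded $U$ is therefore at most
\[
b(1+bL)^{\ell g}\big(2e^{-cb}\,\E|M|+o(1)\big).
\]
Choose $\eta$ small, then $b$ large, and then $m_0$ and $d_0$ large. This fraction is then at most $\epsilon$, and~\eqref{eq:total} is at most $R_j+\epsilon$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:coord}: Necessary Conditions for Coordinated Schemes}\label{sec:pcoord}
The workers of an item are no longer exchangeable with the others. The idea is that the questions have only $O(k)$ bits of entropy, whereas the assignment has $k\ell\log m$. The design therefore cannot single out the tuples of workers that share an item.

Let $A_i\in[m]^\ell$ be the tuple of workers of item $i$, so that $G=(A_1,\dots,A_k)$. Suppose that worker $c$ holds $d_c$ views, and let $W_c\in\cV^{d_c}$ list their values in order of item index, without the indices. Its questions induce a partition $F_c$ of $\cV^{d_c}$. Given $G$, its answers are equivalent to the cell of $F_c$ that contains $W_c$, and we identify them with this cell.

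Let $Z=(d_c,F_c,W_c)_c$. A set of size $n$ has at most $n^n$ partitions, and $d_c$ is binomial with mean at most $d$. Hence
\[
H(d_c,F_c,W_c)\le H(d_c)+\E\big[(|\cV|^{d_c}+1)\,d_c\big]\log|\cV|
\]
is bounded in terms of $d$ and $|\cV|$. Since $m\le k$, we get $H(Z)\le C_dk$, where $C_d$ depends only on $d$, $\ell$ and $|\cV|$.

\emph{Step 1: The variables $Q$ and $U$.}
Fix $\gamma\in(0,1/4]$ and a large integer $N$. Let $\cE$ contain each worker independently with probability $\gamma/2$. Let $t$ be uniform on $\{0,\dots,N-1\}$, and let $B^1,B^2,\dots$ be independent uniform tuples in $[m]^\ell$. Put $\zeta=(\cE,t,B^1,\dots,B^t)$, and let $\cD$ consist of $\cE$ and the workers in these $t$ tuples. For $m\ge2N/\gamma$, each worker is in $\cD$ with probability at most $\gamma$.

Split $W_c$ into the part $W_c^{\le i}$ that comes from the items up to $i$ and the rest $W_c^{>i}$. Define
\[
Q=\big(i,\zeta,G,\Xi_{<i},\ \text{the answers outside }\cE\cup A_i,\ W^{>i}_{B^1},\dots,W^{>i}_{B^t}\big),
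\]
and let $U_j$ be the answers of worker $A_{i,j}$. Take $L=\ell$ and let $\cG$ be the sure event. Then $(Q,U)$ is a function of $\cF$. Also, $(Q,U_K)$ determines $\cF_K$, so condition (a) of Lemma~\ref{lem:reduce} holds.

The pair $(Q,V_{>i})$ is independent of $\Xi$, and $U_j$ is a function of $(V_{i,j},W^{>i}_{A_{i,j}},Q)$. Condition (b) therefore follows if, on average over $Q$, the conditional law of the $\ell$ lists $W^{>i}_{A_{i,j}}$ is within distance $\sqrt\gamma$ of the product of its marginals.

\emph{Step 2: A uniform tuple.}
For a fixed value of $i$, consider
\[
\Sigma_i=\big(\zeta,A_{>i},(d_c,F_c,W_c^{\le i})_c,\ \text{the answers outside }\cE,\ W^{>i}_{B^1},\dots,W^{>i}_{B^t}\big).
\]
This is a function of $(\zeta,A_{>i},Z)$. Given $(\Sigma_i,G)$, the law $\nu$ of $V_{>i}$ is its prior law conditioned on agreeing with the listed answers and values. This conditioning involves only $\Sigma_i$, so $\nu$ is a function of $\Sigma_i$.

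For $a\in[m]^\ell$, let $\chi(\Sigma_i,a)$ be the total correlation of the lists $W^{>i}_{a_j}$, $j\in[\ell]$, under $\nu$. Let $B$ be a fresh uniform tuple. Replacing its entries other than the $j$-th by those of $B^{t+1}$ does not change its law. The chain rule over $t$ then gives
\[
\E\chi(\Sigma_i,B)\le\sum_jI\big(W^{>i}_{B_j};W^{>i}_{B^{t+1}}\mid\Sigma_i,B_j,B^{t+1}\big)\le\frac{\ell d\log|\cV|}N .
\]
By Markov's inequality, $\Pr(\chi(\Sigma_i,B)>\gamma/4)\le\beta$, where $\beta=4\ell d\log|\cV|/(\gamma N)$.

\emph{Step 3: The actual tuple.}
For any two laws and any event $\mathcal B$, data processing gives $P(\mathcal B)\log(1/P'(\mathcal B))\le D(P\|P')+1$. The divergence of the law of $(\Sigma_i,A_i)$ from that of $(\Sigma_i,B)$ is $I(A_i;\Sigma_i)$, and
\[
\sum_iI(A_i;\Sigma_i)\le\sum_iI(A_i;Z\mid A_{>i})\le H(Z)\le C_dk .
\]
So, for uniform $i$ and $\beta<1$,
\[
\Pr\big(\chi(\Sigma_i,A_i)>\gamma/4\big)\le\frac{1+C_d}{\log(1/\beta)} .
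\]
Now condition on the event that all $\ell$ workers in $A_i$ belong to $\cE$, which has probability $(\gamma/2)^\ell$. This amounts to replacing $\cE$ by $\cE\cup A_i$. After the replacement no listed answer involves item $i$, and $\nu$ is the law of $V_{>i}$ given $Q$.

Thus the lists $W^{>i}_{A_{i,j}}$ have total correlation at most $\gamma/4$ given $Q$, except for values of $Q$ of total probability at most $(2/\gamma)^\ell(1+C_d)/\log(1/\beta)$. For large $N$ this probability is at most $\sqrt\gamma/2$. Pinsker's inequality then gives condition (b). Lemma~\ref{lem:reduce}, with $\gamma$ small, completes the proof. \hfill$\blacksquare$

\subsection{Proof of Propositions~\ref{prop:binary} and~\ref{prop:km}}\label{sec:pprop}

\emph{Proposition~\ref{prop:binary}.}
For the upper bound, put $a=\ln(1/(2\delta))$ and take $\lambda>a$. Let the test channel output 1 with probability $aX/\lambda$, and 0 otherwise. Estimate $X=1$ if some output is 1. The error probability is $e^{-a}/2=\delta$.

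Given $X$, the numbers of ones and zeros are independent Poisson variables with means $aX$ and $\lambda-aX$. The information carried by the number of zeros vanishes as $\lambda\to\infty$. The rate in~\eqref{eq:poisson} therefore tends to
\[
h(\tfrac12-\delta)-\tfrac12h(2\delta)=1-(\tfrac12+\delta)\,h\Big(\frac{2\delta}{1+2\delta}\Big)<1-2\delta,
\]
where we used $h(x)>2x$ for $0<x<1/2$.

Suppose that the strict lower bound fails. Then there is a sequence of values of $\lambda$ and of test laws whose posterior error probability $e\in[0,1/2]$ satisfies $\E e\le\delta+o(1)$ and $\E h(e)\ge h(\delta)-o(1)$. Since $h$ is strictly concave and $h'(\delta)>0$, it follows that $e\to\delta$ in probability. Fix values of $Q$ along which this convergence still holds.

The posterior probability of $X=1$ has mean $1/2$, so it tends in law to $\delta$ or $1-\delta$ with equal probabilities. Given $X=0$, the log-likelihood ratio
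\[
\Lambda=\sum_{s\le M}\ln\frac{T(U_s\mid0,Q)}{T(U_s\mid1,Q)}
\]
thus converges to a law with exactly two atoms. On the other hand, conditioned on being finite, which has probability tending to one, $\Lambda$ is compound Poisson. A weak limit of such laws is infinitely divisible, and an infinitely divisible law with bounded support is a point mass~\cite{feller}. This is a contradiction. \hfill$\blacksquare$

\emph{Proposition~\ref{prop:km}.}
Under a test law, the posterior $\pi$ of $(V_1,V_2)$ given $(U,Q)$ is the prior multiplied by a function of $v_1$ and a function of $v_2$. Hence
\[
p^2\,\pi_{00}\pi_{11}=(1-p)^2\,\pi_{01}\pi_{10}.
\]
The posterior error probability for $X$ is $e=\min\{\pi_{00}+\pi_{11},\ \pi_{01}+\pi_{10}\}$. Both products above are $O(e^2)$, so $\pi$ has an atom of mass $1-O(e)$. Thus $\E e\to0$ forces $H(V\mid U,Q)\to0$, and the bound~\eqref{eq:bt} on $R_1+R_2$ tends to $H(V)=1+h(p)$. \hfill$\blacksquare$

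\section{Conclusions}\label{sec:con}
We have determined the limiting trade-off between the number of answers and the expected loss for local schemes on randomly assigned subsets. It is the Berger--Tung region, for every finite-alphabet source and every loss, and it can be approached with bounded query difficulty. In the split model at bounded difficulty, knowledge of the assignment does not improve on it.

Three questions remain open. First, our achieving scheme takes many answers from each worker. If each worker gives a single bit, as in~\cite{clkh}, Theorem~\ref{thm:nec} still applies, but we do not know the exact limit. Second, coordinated schemes obey the Berger--Tung bound when $k/m$ is bounded and can violate it when $k\gg m^\ell$, and we do not know where the transition occurs. Third, it would be useful to find the optimal test channel in~\eqref{eq:poisson} for binary labels.

\appendices
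\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
By the chain rule over the items, $k\,I(\Xi;\cF\mid\cF_K)$ is the information about all $k$ items that is gained by learning the answers of the groups outside $K$ and the views held by $\cD$. Here $\zeta$, $G$ and the answers listed in $\cF_K$ are given. Given $G$, the possible answer strings of a worker form a prefix code, so their entropy is at most their expected length. Therefore
\[
I(\Xi;\cF\mid\cF_K)\le\sum_{j\notin K}R_j+\gamma\,\E|M|\log|\cV| .
\]
For small $\mu$, let $\Delta_K(\mu)=H_\mu(\Xi\mid\cF_K)-H_\mu(\Xi\mid\cF)$, which lies in $[0,C]$. The events $\cG\cap\{M_i=\mu\}$ are disjoint and are determined by $\cF_K$. Hence
\begin{equation}\label{eq:avg}
\sum_{\mu\text{ small}}\Pr(M=\mu)\,\Delta_K(\mu)\le\sum_{j\notin K}R_j+C\gamma .
\end{equation}
The variables $Q$, $U$ and $\hat X_i$ are functions of $\cF$. Condition (a) thus gives
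\begin{align}
H_\mu(\Xi\mid U_K,Q)-H_\mu(\Xi\mid U,Q)&\le\Delta_K(\mu)+\gamma,\label{eq:r}\\
I_\mu(X_i;\hat X_i\mid U,Q)&\le\Delta_{[\ell]}(\mu)+\gamma.\label{eq:d}
\end{align}

\emph{Rates.} Suppose that $\Xi$ takes at most $a$ values and that two laws of a pair $(\Xi,Y)$ are within distance $\theta\le1/2$. Then the two values of $H(\Xi\mid Y)$ differ by at most $\theta\log(a/\theta)-\log(1-\theta)$. Indeed, $H(\Xi\mid Y)=\min_q\E[-\log q(\Xi\mid Y)]$. Restricting to $q\ge\theta/a$ raises the minimum by at most $-\log(1-\theta)$, and it confines the integrand to $[0,\log(a/\theta)]$.

By (b), the left side of~\eqref{eq:r} is therefore within $C\sqrt\gamma\log(1/\gamma)$ of its value under $P^*$, which is $I(V;U_{K^c}\mid U_K,Q,M=\mu)$. For patterns that are not small, this information is at most $|\mu|\log|\cV|$. Averaging over $\mu$ and using~\eqref{eq:avg} shows that $R+\epsilon$ satisfies~\eqref{eq:bt} under $P^*$.

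\emph{Loss.} For small $\mu$, let the estimator draw its output from the conditional law of $\hat X_i$ given $(U,Q)$ under $\Pr_\mu$. Where that law is undefined, and for all other patterns, the output is arbitrary. By~\eqref{eq:d}, by~\eqref{eq:avg} with $K=[\ell]$, and by Pinsker's inequality, replacing $\hat X_i$ with this estimator changes the average loss by at most $C\sqrt\gamma$. Conditioning on $\cG$ costs at most $\gamma$, passing to $P^*$ costs at most $\sqrt\gamma$, and the other patterns cost at most $\Pr(|M|>L)$. The loss under $P^*$ is thus at most $\delta+\epsilon$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:race}}\label{app:race}
The ratios $Z_{u,w}/p(u)$ are independent exponential variables with rates $p(u)$. So the minimizer has $U\sim p$, and the minimum $\tau$ is independent of the minimizer and has mean $2^{-n}$.

Condition on $(U,w,\tau)$. By memorylessness, each $Z_{u,w}$ with $u\ne U$ equals $\tau p(u)$ plus an exponential variable of mean one. The decoder can prefer $u$ to $U$ only if $Z_{u,w}\le\tau p(U)q(u)/q(U)$, and this has probability at most $\tau p(U)q(u)/q(U)$. Summing over $u$ and averaging over $\tau$ gives the claim. \hfill$\blacksquare$

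\end{document}
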